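# A Short Proof of the Mistake Bound for Regularized Large Margin Classifiers in Dynamic Environments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shrinking the weights helps an online classifier follow a changing target, but it also undoes part of what has been learned. Shen and Dietterich bounded the mistakes of a regularized passive-aggressive algorithm by estimating the gain from learning and the loss from shrinking separately. We show that a single inner product accounts for both. The proof takes a few lines, weakens the hypotheses, and improves the bound. For a fixed target it gives the exact range of shrinkage rates for which a finite mistake bound exists. We also show that the restriction to mistake-driven updates, which is implicit in the original proof, cannot be dropped.

**Keywords:** Classification, online learning, mistake bounds, regularization, non-stationary environments.

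## 1 Introduction

When the concept behind a data stream changes, old examples become misleading. A common remedy is to multiply the weight vector by a factor smaller than one at each update [1, 3, 5]. A mistake bound must then show that the algorithm learns faster than it forgets.

Shen and Dietterich [7] obtain such an algorithm by adding an L2 penalty to the Passive-Aggressive (PA) update [2]. Their main result [7, Theorem 3.1] bounds its mistakes against a drifting sequence of separators. Their proof, the only one we know of, resembles the analysis of the Forgetron [3]. It introduces an intermediate weight vector and splits the progress into an additive step, a move of the target, and a shrinking step. Each part has its own estimate. For related Perceptron algorithms, Sutskever [8] simplifies the analysis through a regret theorem for online convex optimization, while Panagiotakopoulos and Tsampouka [6] treat constant shrinking with a fixed target by comparing two geometric sums.

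In this paper, we leave the update in one piece. We write it in terms of the difference and the sum of consecutive weight vectors and take one inner product. The difference yields the change in a potential function, and the sum yields another value of the *same* function. The trivial upper bound on the potential, which is needed anyway to finish the proof, therefore also pays for the shrinking.

The potential is, up to sign and an additive term, the usual squared distance to the target [2]. Controlling drift through the norm of the weights is also standard [4, 5, 7]. Multiplying a recurrence by the average of two consecutive iterates is a device from the stability analysis of the Crank–Nicolson scheme [9]. Our contribution is the identity that this device gives for the regularized update, together with its consequences.

Section 2 describes the setting. Section 3 proves the bound, shows that its threshold is exact, and examines the update condition. Section 4 applies the argument to feature selection and soft margins. We close with an open question.

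## 2 Online Algorithms and Drifting Targets

In iteration $t=0,\dots,T-1$, the algorithm receives $\mathbf{x}_t\in\mathbb{R}^n$ and predicts the sign of $\mathbf{w}_t\cdot\mathbf{x}_t$, with a fixed label for a zero score. It then observes $y_t\in\{+1,-1\}$. We write $\mathbf{z}_t=y_t\mathbf{x}_t$, so the *margin* is $\mathbf{w}_t\cdot\mathbf{z}_t$ and the hinge loss is $\ell_t=\max\{0,1-\mathbf{w}_t\cdot\mathbf{z}_t\}$. All norms are Euclidean. We assume $\|\mathbf{z}_t\|\le R$ and $\mathbf{w}_0=\mathbf{0}$.

An iteration is *active* if it triggers an update. On the other iterations, $\mathbf{w}_{t+1}=\mathbf{w}_t$. Except in Section 3.3, the algorithm is *mistake-driven*: the active iterations are the $m$ iterations with a wrong prediction, and on these $\mathbf{w}_t\cdot\mathbf{z}_t\le0$. This is the setting of the proof in [7], which uses $\ell_t\ge1$ at every update. Section 2 of [7] describes a more aggressive condition, which updates whenever the margin is below 1. We show in Section 3.3 that the theorem is false under that condition.

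The algorithm is compared with a *target sequence* $\mathbf{u}_0,\dots,\mathbf{u}_T\in\mathbb{R}^n$. As in [7], the target may move only on active iterations. For a shrinkage rate $\alpha\ge0$, Theorem 3.1 of [7] assumes that $\|\mathbf{u}_t\|=D$, $\mathbf{u}_t\cdot\mathbf{z}_t\ge1$, $\|\mathbf{u}_{t+1}-\mathbf{u}_t\|\le\mu$ and $\|\mathbf{w}_t\|\le\beta$ for all $t$. It concludes that

$$
m\le\frac{D^2}{g}\qquad\text{whenever}\qquad g=\frac{1-\alpha^2}{R^2}-2(1+\alpha)\mu\beta-\frac{\alpha D^2}{2+\alpha}>0. \tag{2.1}
$$

We will need only $\|\mathbf{u}_t\|\le D$. We do not require the target sequence to be optimal or to start at a prescribed vector.

## 3 Analysis of the Regularized Update

**3.1 The Mistake Bound.** On an active iteration, the **objective-regularized algorithm** of [7] sets

$$
\mathbf{w}_{t+1}=\arg\min_{\mathbf{w}\in\mathbb{R}^n}\ \frac12\|\mathbf{w}-\mathbf{w}_t\|^2+\frac\alpha2\|\mathbf{w}\|^2\quad\text{subject to }\ \mathbf{w}\cdot\mathbf{z}_t\ge1. \tag{3.1}
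$$

For completeness, we first derive the closed form given in [7].

LEMMA 3.1. *If $\mathbf{z}_t\ne\mathbf{0}$ and $\mathbf{w}_t\cdot\mathbf{z}_t<1$, the solution of Problem 3.1 satisfies $\mathbf{w}_{t+1}\cdot\mathbf{z}_t=1$ and*

$$
(1+\alpha)\mathbf{w}_{t+1}=\mathbf{w}_t+\tau_t\mathbf{z}_t,\qquad \tau_t=\frac{1+\alpha-\mathbf{w}_t\cdot\mathbf{z}_t}{\|\mathbf{z}_t\|^2}. \tag{3.2}
$$

*Proof.* Up to a constant, the objective is $\frac{1+\alpha}{2}\|\mathbf{w}-\frac{\mathbf{w}_t}{1+\alpha}\|^2$. The point $\frac{\mathbf{w}_t}{1+\alpha}$ is infeasible, so the nearest feasible point is reached by moving along $\mathbf{z}_t$ until the margin equals 1. Solving for the step gives $\tau_t$. ∎

THEOREM 3.1. *Suppose that a target sequence satisfies $\|\mathbf{u}_t\|\le D$, $\mathbf{u}_t\cdot\mathbf{z}_t\ge1$ and $\|\mathbf{u}_{t+1}-\mathbf{u}_t\|\le\mu$, and that $\|\mathbf{w}_t\|\le\beta$, for all $t$. Then the number of mistakes of the objective-regularized algorithm satisfies $mG\le D^2$, where*

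$$
G=\frac{2(1+\alpha)}{(2+\alpha)R^2}-2\mu\beta-\frac{\alpha D^2}{2+\alpha}.
$$

*Proof.* For every vector $\mathbf{v}$, let

$$
F_t(\mathbf{v})=\mathbf{v}\cdot(2\mathbf{u}_t-\mathbf{v})=\|\mathbf{u}_t\|^2-\|\mathbf{u}_t-\mathbf{v}\|^2\le D^2 .
$$

On a mistake, put $\mathbf{s}=\mathbf{w}_t+\mathbf{w}_{t+1}$ and write Eq 3.2 as $(2+\alpha)(\mathbf{w}_{t+1}-\mathbf{w}_t)+\alpha\mathbf{s}=2\tau_t\mathbf{z}_t$. The inner product with $2\mathbf{u}_t-\mathbf{s}$ is

$$
(2+\alpha)\big(F_t(\mathbf{w}_{t+1})-F_t(\mathbf{w}_t)\big)+\alpha F_t(\mathbf{s})=2\tau_t\,\mathbf{z}_t\cdot(2\mathbf{u}_t-\mathbf{w}_t-\mathbf{w}_{t+1}). \tag{3.3}
$$

On the right, $\tau_t\ge(1+\alpha)/R^2$ and the inner product is at least $2-0-1=1$. On the left, $F_t(\mathbf{s})\le D^2$. Replacing $F_t(\mathbf{w}_{t+1})$ by $F_{t+1}(\mathbf{w}_{t+1})$ changes it by $2\mathbf{w}_{t+1}\cdot(\mathbf{u}_{t+1}-\mathbf{u}_t)\ge-2\mu\beta$. Hence

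$$
F_{t+1}(\mathbf{w}_{t+1})-F_t(\mathbf{w}_t)\ \ge\ \frac{2(1+\alpha)/R^2-\alpha D^2}{2+\alpha}-2\mu\beta\ =\ G .
$$

The quantity $F_t(\mathbf{w}_t)$ starts at 0, changes only on mistakes, and never exceeds $D^2$. Thus $mG\le D^2$. ∎

This contains the bound in Eq 2.1, because

$$
G-g=\frac1{R^2}\Big(\alpha^2+\frac{\alpha}{2+\alpha}\Big)+2\alpha\mu\beta\ \ge\ 0 .
$$

The improvement is strict for every $\alpha>0$.

Of the three estimates in [7], only the one for the drift remains. The intermediate vector, the expansion of a quadratic in $\tau_t$, and the weighted completion of a square for the shrinking step are all replaced by Eq 3.3.

**3.2 The Exact Limit on the Shrinkage Rate.** For a fixed target ($\mu=0$), Theorem 3.1 gives a finite bound when $\alpha D^2R^2<2(1+\alpha)$. This condition is also necessary.

THEOREM 3.2. *If $\alpha D^2R^2\ge2(1+\alpha)$, there is an infinite sequence of examples in $\mathbb{R}^2$, each of norm $R$, on which a fixed target of norm $D$ has margin 1 and the algorithm errs in every iteration.*

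*Proof.* The assumption implies $R>1/D$. Let

$$
\mathbf{u}=(D,0),\qquad \mathbf{z}_t=\Big(1/D,\ (-1)^t\sqrt{R^2-1/D^2}\Big).
$$

Then $\|\mathbf{z}_t\|=R$, $\mathbf{u}\cdot\mathbf{z}_t=1$, and $\mathbf{z}_t\cdot\mathbf{z}_{t+1}=2/D^2-R^2\le-R^2/(1+\alpha)$. Take every $y_t$ opposite to the label predicted at a zero score, and set $\mathbf{x}_t=y_t\mathbf{z}_t$. Iteration 0 is then a mistake.

If iterations $0,\dots,t$ are mistakes, Eq 3.2 gives

$$
(1+\alpha)\,\mathbf{w}_{t+1}\cdot\mathbf{z}_{t+1}\ \le\ \mathbf{w}_t\cdot\mathbf{z}_{t+1}-1+\frac{\mathbf{w}_t\cdot\mathbf{z}_t}{1+\alpha}.
$$

For $t=0$ the right side is $-1$. For $t\ge1$ we have $\mathbf{w}_t\cdot\mathbf{z}_{t+1}=\mathbf{w}_t\cdot\mathbf{z}_{t-1}=1$, so the right side is $\mathbf{w}_t\cdot\mathbf{z}_t/(1+\alpha)$. By induction, every margin after the first is negative. ∎

**3.3 The Role of the Update Condition.** Suppose now that the algorithm updates whenever $\ell_t>0$. An example with a tiny loss teaches it almost nothing, but still causes a full shrinking step. A long run of such examples erases what was learned earlier.

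THEOREM 3.3. *If the algorithm updates whenever $\ell_t>0$, it can make arbitrarily many mistakes with the parameters $\alpha=1/10$, $R^2=20$, $D=1$ and $\mu=0$, although these give $g>0$.*

*Proof.* Here $g=99/2000-1/21>0$ for every $\beta$. Let $\mathbf{u}=(1,0)$, $\mathbf{p}=(1,2)$ and $\mathbf{q}=(1,-2)$. Every $\mathbf{z}_t$ will be $c\mathbf{p}$ or $c\mathbf{q}$ with $1\le c\le2$, so that $\mathbf{u}\cdot\mathbf{z}_t\ge1$ and $\|\mathbf{z}_t\|^2\le20$.

Suppose the current weight vector $\mathbf{w}$ has $\mathbf{w}\cdot\mathbf{p}\le0$, as it does initially. Let $\mathbf{w}^\perp$ be its component orthogonal to $\mathbf{p}$. Present the block $c_1\mathbf{p},\dots,c_K\mathbf{p}$, where $2\ge c_1>\dots>c_K=1$. The first example is active. After the update on $c_j\mathbf{p}$, the next example has margin $c_{j+1}/c_j<1$, so it is active too. By Lemma 3.1, the block ends with the weight vector

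$$
\mathbf{p}/5+(1+\alpha)^{-K}\mathbf{w}^\perp .
$$

Since $\mathbf{p}\cdot\mathbf{q}=-3$, its inner product with $\mathbf{q}$ is negative for large $K$. Now exchange $\mathbf{p}$ and $\mathbf{q}$ and repeat. Every block after the first begins with a mistake. ∎

Eq 3.3 also shows what remains true under this condition. On an active iteration with a correct prediction, its right side is at least $2\tau_t\ell_t\ge0$. If there are $k$ such iterations, the proof of Theorem 3.1 therefore gives

$$
mG\le D^2+k\Big(2\mu\beta+\frac{\alpha D^2}{2+\alpha}\Big).
$$

## 4 Application to Feature Selection and Soft Margins

We return to mistake-driven updates and consider the two variants of the objective-regularized algorithm analyzed in [7].

**4.1 Removing Small Weights.** Suppose that each update is followed by setting to zero some weights whose squares sum to at most $\sigma$.

THEOREM 4.1. *Under the hypotheses of Theorem 3.1, this algorithm satisfies $m(G-2\sqrt\sigma D)\le D^2$.*

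*Proof.* Let $\tilde{\mathbf{w}}$ solve Problem 3.1 and let $\mathbf{v}$ be the part removed, so that $\mathbf{w}_{t+1}=\tilde{\mathbf{w}}-\mathbf{v}$ and $\tilde{\mathbf{w}}\cdot\mathbf{v}=\|\mathbf{v}\|^2\le\sigma$. Eq 3.3 and the bounds on its terms hold with $\tilde{\mathbf{w}}$ in place of $\mathbf{w}_{t+1}$. The removal is estimated as in [7]:

$$
F_t(\mathbf{w}_{t+1})-F_t(\tilde{\mathbf{w}})=\|\mathbf{v}\|^2-2\mathbf{u}_t\cdot\mathbf{v}\ge-2\sqrt\sigma D .
$$

The drift estimate is unchanged, so each mistake raises $F_t(\mathbf{w}_t)$ by at least $G-2\sqrt\sigma D$. ∎

Since $G\ge g$, this implies Theorem 3.3 of [7].

**4.2 Learning with a Soft Margin.** For noisy labels, [7] relaxes the constraint of Problem 3.1 to $\mathbf{w}\cdot\mathbf{z}_t\ge1-\xi$ and adds $C\xi^2$ to the objective, where $C>0$. In that application, $\mathbf{z}_t$ is the difference between the feature vectors of the correct and the predicted labels. We use only that $\|\mathbf{z}_t\|\le R$ and that $\mathbf{w}_t\cdot\mathbf{z}_t\le0$ on mistakes.

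THEOREM 4.2. *Let $\mathbf{u}\in\mathbb{R}^n$ and $\ell_t^*=\max\{0,1-\mathbf{u}\cdot\mathbf{z}_t\}$. The soft-margin algorithm satisfies*

$$
m\left(\frac{1}{R^2+\frac{1+\alpha}{2C}}-\frac{\alpha\|\mathbf{u}\|^2}{2+2\alpha}\right)\le\frac{2+\alpha}{2+2\alpha}\|\mathbf{u}\|^2+\frac{2C}{1+\alpha}\sum_t(\ell_t^*)^2 .
$$

The proof is in the Appendix. The coefficient of $m$ is at least

$$
h=\frac{1-\alpha^2}{R^2+\frac{1+\alpha}{2C}}-\frac{\alpha\|\mathbf{u}\|^2}{2+\alpha}.
$$

When $h>0$, we obtain $m\le\frac1h\|\mathbf{u}\|^2+\frac{2C}{h(1+\alpha)}\sum_t(\ell_t^*)^2$, which is Theorem 5.1 of [7].

## 5 Conclusions And Further Work

The mistake bound of the objective-regularized algorithm follows from one identity, in which the cost of shrinking is a value of the potential itself. The same identity gives the feature selection and soft-margin bounds. For a fixed target, the resulting condition on the shrinkage rate is both necessary and sufficient.

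We have not shown that the drift term is optimal. The estimate $2\mu\beta$ is attained only when the target moves directly against a weight vector of maximal norm. It would be interesting to determine the largest drift that the algorithm tolerates at a given shrinkage rate.

## Appendix – Proof of Theorem 4.2

*Proof.* Consider a mistake. The soft-margin problem is strictly convex, and its KKT conditions are satisfied by

$$
(1+\alpha)\mathbf{w}_{t+1}=\mathbf{w}_t+\tau_t\mathbf{z}_t,\qquad \xi=\frac{\tau_t}{2C},\qquad \mathbf{w}_{t+1}\cdot\mathbf{z}_t=1-\xi,
$$

with the multiplier

$$
\tau_t=\frac{1+\alpha-\mathbf{w}_t\cdot\mathbf{z}_t}{\|\mathbf{z}_t\|^2+\frac{1+\alpha}{2C}}\ \ge\ \frac{1+\alpha}{R^2+\frac{1+\alpha}{2C}}>0 .
$$

Thus Eq 3.3 holds for the fixed target $\mathbf{u}$ and $F(\mathbf{v})=\mathbf{v}\cdot(2\mathbf{u}-\mathbf{v})\le\|\mathbf{u}\|^2$. Its right side is at least

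$$
2\tau_t\Big(1-2\ell_t^*+\frac{\tau_t}{2C}\Big)=2\tau_t+\frac{(\tau_t-2C\ell_t^*)^2}{C}-4C(\ell_t^*)^2\ \ge\ 2\tau_t-4C(\ell_t^*)^2 .
$$

Summing over the mistakes and using $F(\mathbf{w}_0)=0$, we get

$$
(2+\alpha)\|\mathbf{u}\|^2+m\alpha\|\mathbf{u}\|^2\ \ge\ \frac{2(1+\alpha)m}{R^2+\frac{1+\alpha}{2C}}-4C\sum_t(\ell_t^*)^2 .
$$

Dividing by $2+2\alpha$ and rearranging gives the theorem. ∎
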